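# Bayes deconvolution in weighted noise without knowing the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ermakov's Bayes deconvolution model the solution and the noise are stationary Gaussian processes multiplied by square integrable weights. We ask whether the kernel has to be known. One blurred path is observed, the laws of the solution and the noise are given, and the Fourier transform of the kernel is positive and continuous. For arbitrary nonzero weights and bounded positive spectral densities, the solution is almost surely a function of its Fourier phase. Next let the spectral densities be smooth and the weights even and analytic, with tails $|t|^{-q}$ (solution) and $|t|^{-p}$ (noise). If $p\ge q$, the kernel is recovered exactly at every noise level. If $p<q$ and $q>1$, we find a transition governed by $\kappa=(2q-1)/(2q(q-p))$. It is proved for regular spectral densities, supersmooth solutions of order $\beta<1$, and ordinary smooth kernels whose transforms range over a Hölder class of order $0<s\le\min(1,q-1/2)$. For $\kappa>2$ the worst-case known-kernel risk is attained with its exact constant. For $\kappa\le2$ the optimal risk is $\epsilon^{\kappa+o(1)}$, whatever $s$ is.

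## 1. Introduction and main results

### 1.1. Introduction

This paper deals with blind deconvolution on the real line. One path of the process
$$Y(t)=\int a(t-u)x(u)\,du+\epsilon h(t)\zeta(t),\qquad x(t)=h_1(t)\xi(t),\qquad t\in\mathbb R,\tag{1}$$
is observed, and the solution $x$ is to be estimated. The processes $\xi,\zeta$ are independent, real, centered, stationary and Gaussian, with spectral densities $V,R$. The weights $h_1,h$ belong to $L_2(\mathbb R)$.

The model is due to Ermakov [7, 8]. For a known kernel with positive Fourier transform and a supersmooth $\xi$, Theorem 1.3 of [8] gives the asymptotics of the Bayes risk, attained by a projection estimator. Remark 2 of [8] lets the kernel be measured in a second experiment and gives an accuracy sufficient to keep these asymptotics. A second experiment is also the usual assumption elsewhere [3, 6, 13]. Without it, one often takes the kernel to be known up to a finite-dimensional parameter [2, 14].

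We ask whether the second experiment is needed at all. In the neighbouring models it is. If $x$ ranges over an ellipsoid, the pairs $(a,x)$ and $(2a,x/2)$ produce the same data. If $x$ is stationary Gaussian on a circle, its Fourier coefficients are independent, and each coefficient of the kernel is seen only once. Model (1) is different: the weight $h_1$ makes neighbouring frequencies dependent, while the kernel leaves the Fourier phase unchanged.

Reconstruction from phase goes back to Hayes, Lim and Oppenheim [9]. They showed that, under a condition on the zeros of its $z$-transform, a finite sequence is determined by its phase up to a positive factor. Jacques and Feuillen [12] treat low-complexity vectors with random measurements. Delaigle and Hall [4] use the phase to deconvolve a density from symmetric errors. For special Gaussian processes, the modulus is known to be recoverable from related data. The angle of planar Brownian motion gives the radius through its quadratic variation, and Peres and Virág [15] recover the modulus of hyperbolic Gaussian analytic functions from their zeros.

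Theorem 1.1 below needs no finite support, sparsity, Markov property or analyticity, and it leaves no unknown factor. Theorems 1.2 and 1.3 describe the effect of noise for weights with power tails. To our knowledge, the blind problem has not been studied in model (1).

We write $H_1(\omega)=\int e^{2\pi i\omega t}h_1(t)\,dt$ and define $H,A,X$ in the same way. If $Z$ and $N$ are the transforms of $Y$ and $h\zeta$, then
$$Z(\omega)=A(\omega)X(\omega)+\epsilon N(\omega).\tag{2}$$
Let $\|\cdot\|$ be the $L_2$-norm, $\langle t\rangle=(1+t^2)^{1/2}$ and $\|y\|_b=\|\langle t\rangle^by\|$. The letters $c,C$ denote positive constants. The following two conditions hold throughout.

**A0.** The function $A$ is even, positive, bounded and continuous.

**V0.** The densities $V,R$ are bounded, $V$ is positive and integrable, and $\|h_1\|>0$.

Convolution with $a$ means multiplication by $A$ in (2). White noise, $R\equiv1$, is allowed. The Bayes risk of an estimator $x^*$ is
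$$\rho_\epsilon(x^*,A)=E_A\|x^*-x\|^2 .$$
A statistic is called *blind* if it does not depend on $A$. It may depend on $\epsilon,h,h_1,V,R$ and on the class of kernels considered.

### 1.2. Main results. Recovery of the solution and of the kernel

**Theorem 1.1.** *Assume V0. Then $x$ is almost surely equal to a measurable function of the phase $X/|X|$. For every $A_0$ satisfying A0 there are blind estimators $x^*_\epsilon$ such that*
$$\lim_{\epsilon\to0}\ \sup_{A\ge A_0}\rho_\epsilon(x_\epsilon^*,A)=0 .$$

For the other results we take weights with power tails.

**H.** The functions $h_1,h$ are even and positive on $\mathbb R$. For some $c_0>0$ they are analytic in the domain $|\operatorname{Im}t|<2c_0(1+|\operatorname{Re}t|)$ and satisfy there
$$|h_1(t)|\asymp(1+|t|)^{-q},\qquad |h(t)|\asymp(1+|t|)^{-p},\qquad p,q>1/2 .$$

**V1.** The densities $V,R$ are positive and infinitely differentiable.

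The weights $\langle t\rangle^{-q}$ and $\langle t\rangle^{-p}$ satisfy H. Under H, the inequality $h_1>ch$ in condition H4 of [8] means that $p\ge q$.

**Theorem 1.2.** *Assume V0, V1 and H with $p\ge q$. For every $\epsilon\ge0$ there is a blind statistic $A^*$ such that $P_A(A^*=A)=1$ for all $A$ satisfying A0. Consequently, one blind estimator coincides almost surely with the Bayes estimator $E_A[x\mid Y]$ for all such $A$.*

In this case a measurement of the kernel is unnecessary, even when the noise is large and $A$ is merely continuous.

### 1.3. Main results. The price of an unknown kernel

We fix a function $A_0$ that satisfies A0 and describes the order of decay of $A$.

**V2.** Each $F\in\{V,R,A_0\}$ is smooth, with $|F^{(j)}|\le C_jF$ for all $j$ and $F'/F\to0$ at infinity. The function $-\ln V$ is regularly varying with index $\beta\in(0,1)$. The functions $R,A_0$ are regularly varying, and $\int A_0^{-2}R\,d\omega=\infty$.

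For $0\le s\le1$ let $\mathcal A_s$ consist of the functions $A=A_0g$, where $g$ is even and continuous and
$$1\le g\le2,\qquad |g(\omega)-g(\omega')|\le|\omega-\omega'|^s .\tag{3}$$
For $s=0$ the last condition is void. The worst-case risks with unknown and known kernel are
$$\mathcal R_\epsilon=\inf_{x^*\ \rm blind}\ \sup_{A\in\mathcal A_s}\rho_\epsilon(x^*,A),\qquad \bar{\mathcal R}_\epsilon=\sup_{A\in\mathcal A_s}\inf_{x^*}\rho_\epsilon(x^*,A).$$
Let $\omega_\epsilon>0$ solve $V(\omega_\epsilon)=\epsilon^2$, and put
$$\Psi_\epsilon(A)=\epsilon^2\|h\|^2\int_{-\omega_\epsilon}^{\omega_\epsilon}A^{-2}(\omega)R(\omega)\,d\omega .\tag{4}$$
This is asymptotically the risk in formula (31) of [8]. Finally, put
$$\kappa=\frac{2q-1}{2q(q-p)}\quad\text{if }p<q,\qquad \kappa=\infty\quad\text{if }p\ge q.\tag{5}$$

**Theorem 1.3.** *Assume V0–V2 and H, and let $\epsilon\to0$. Then $\bar{\mathcal R}_\epsilon=\Psi_\epsilon(A_0)(1+o(1))$, and the following hold.*

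*(i) If $\kappa>2$ and $s>0$, there are blind estimators with $\rho_\epsilon(x_\epsilon^*,A)=\Psi_\epsilon(A)(1+o(1))$ uniformly in $A\in\mathcal A_s$. In particular, $\mathcal R_\epsilon=\bar{\mathcal R}_\epsilon(1+o(1))$.*

*(ii) If $\kappa\le2$, $q-p>1/4$ and $s\le q-1/2$, then for every $\kappa'<\kappa$ and all small $\epsilon$*
$$c\,\epsilon^{\kappa}\le\mathcal R_\epsilon\le C\epsilon^{\kappa'}.$$

For $q>1$ the condition $q-p>1/4$ follows from $\kappa\le2$. The transition then occurs at $q-p=\frac12-\frac1{4q}$.

**Example 1.** Let $h_1=\langle t\rangle^{-2}$, $h=\langle t\rangle^{-p}$, $V=\exp(-\langle\omega\rangle^\beta)$ with $0<\beta<1$, $R=1$, $A_0=\langle\omega\rangle^{-\gamma}$ and $s=1$. For every $p>1/2$,
$$\bar{\mathcal R}_\epsilon=\frac{2\|h\|^2}{2\gamma+1}\,\epsilon^2\,(2|\ln\epsilon|)^{(2\gamma+1)/\beta}(1+o(1)).$$
For $p\ge2$ the kernel is recovered exactly. For $p>13/8$ the blind risk has the displayed asymptotics. For $p\le13/8$ it equals $\epsilon^{3/(8-4p)+o(1)}$.

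**Remark 1.** The exponent can be read as follows. The solution dominates the noise for $|t|\le T=\epsilon^{-1/(q-p)}$, and $X$ has smoothness $\nu=q-1/2$. Then $\epsilon^\kappa=T^{-2\nu/(2\nu+1)}$ is the usual rate for a function of smoothness $\nu$ and $T$ observations. The smoothness of $X$ thus takes the place of the smoothness of the unknown function $A$.

**Remark 2.** Section 2.2 also shows that, under the assumptions of Theorem 1.3, exact recovery of the kernel is impossible for $q-p>1/4$ and $0<\epsilon\le1$. The same constant $1/4$ governs equivalence for sums of fractional Brownian motions [17]. We do not settle exact recovery for $0<q-p\le1/4$, or the analogue of Theorem 1.3 for $\beta\ge1$.

## 2. Proofs of theorems

### 2.1. Proof of Theorem 1.1

Given the phases, the moduli of a complex Gaussian vector have a log-concave density. The Jacobian of polar coordinates adds curvature in every coordinate, however strongly the coordinates are correlated.

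**Lemma 2.1.** *Let $X_1,\dots,X_n$ be complex random variables whose real and imaginary parts have a joint Gaussian density in $\mathbb R^{2n}$. Then*
$$E\operatorname{Var}\Big(\frac1n\sum_j|X_j|\ \Big|\ \arg X_1,\dots,\arg X_n\Big)\le\frac1{n^2}\sum_jE|X_j|^2 .\tag{6}$$

*Proof.* The conditional density of $r_j=|X_j|$ on $(0,\infty)^n$ is proportional to $e^{-\Phi}$. Here $\Phi(r)$ is a strictly convex quadratic function minus $\sum\ln r_j$, so that $\nabla^2\Phi\ge\operatorname{diag}(r_j^{-2})$.

The Brascamp–Lieb inequality [1, Theorem 4.1] states that $\operatorname{Var}f\le E\langle(\nabla^2\Phi)^{-1}\nabla f,\nabla f\rangle$ under a density proportional to $e^{-\Phi}$ on $\mathbb R^n$ with $\nabla^2\Phi>0$. To apply it, replace $-\ln r$ for $r<r_0$ by its second-order Taylor polynomial at $r_0$, and let $r_0\to0$. For $f=n^{-1}\sum r_j$ we get $\operatorname{Var}f\le n^{-2}\sum Er_j^2$. Averaging over the phases gives (6). ∎

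By V0, $X(\omega)$ is continuous in mean square. Take distinct positive frequencies. A nontrivial real linear combination of the real and imaginary parts of $X$ at these frequencies has the form $\int fh_1\xi\,dt$, with a nonzero trigonometric polynomial $f$. Its variance is positive because $V>0$. So Lemma 2.1 applies.

For $\omega>0$ put $\omega_j=\omega+j/n^2$, $1\le j\le n$. Let $F_n(\omega,\theta)$ be the conditional mean of $n^{-1}\sum|X(\omega_j)|$ given $\arg X(\omega_j)=\theta_j$, $1\le j\le n$. It is a ratio of nondegenerate Gaussian integrals, hence continuous in $(\omega,\theta)$. Put
$$X_n^*(\omega)=F_n\big(\omega,\arg Z(\omega_1),\dots,\arg Z(\omega_n)\big)\frac{Z(\omega)}{|Z(\omega)|},\qquad \frac1n\le\omega\le n .$$
Set $X_n^*=0$ at other positive frequencies and $X_n^*(-\omega)=\overline{X_n^*(\omega)}$.

For $\epsilon=0$ this estimator depends only on $X/|X|$. By (6) and Plancherel's identity its risk is at most
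$$\frac Cn+C\int h_1^2(t)\min(1,t^2/n^2)\,dt+\int_{|\omega|\notin[1/n,n]}E|X(\omega)|^2d\omega ,$$
which tends to zero. An almost surely convergent subsequence proves the first assertion.

Now fix $n$. At each frequency, $\arg Z=\arg(X+\epsilon N/A)\to\arg X$ almost surely as $\epsilon\to0$, uniformly in $A\ge A_0$. The function $F_n$ is bounded and uniformly continuous for $\omega\in[1/n,n]$. By dominated convergence, the risk tends uniformly to its value at $\epsilon=0$. It remains to let $n=n(\epsilon)$ grow slowly enough. ∎

### 2.2. Proof of lower bounds in Theorem 1.3

We begin with two properties of the weights. Below, $\mathcal F$ denotes the Fourier transform.

**Lemma 2.2.** *Assume H. For $\omega\ne0$ and $j\ge0$,*
$$|H_1^{(j)}(\omega)|\le C_j|\omega|^{-j-1}e^{-c_0|\omega|}.\tag{7}$$
*If $\mathcal Fy$ is supported in a fixed compact set, then*
$$\int|\mathcal F(y/h_1)(u)|^2e^{c_0|u|}\,du\le C\|y\|_q^2 .\tag{8}$$
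*The same holds for $h$, with $p$ in place of $q$.*

*Proof.* For $\omega>0$, move the contour to $\operatorname{Im}t=c_0(1+|\operatorname{Re}t|)$ and differentiate under the integral. This gives (7). For $|v|\le c_0$, the function $y(\cdot+iv)$ is the convolution of $y$ with a member of a bounded family of Schwartz functions. Hence $\|(y/h_1)(\cdot+iv)\|\le C\|y\|_q$, and (8) follows from the Paley–Wiener theorem for a strip. ∎

Under V2, each $F\in\{V,R,A_0\}$ satisfies
$$F(\omega+u)\le Ce^{c_0|u|}F(\omega),\qquad \lim_{\omega\to\infty}F(\omega+u)/F(\omega)=1 .\tag{9}$$
Define the local noise level $\eta(\omega)=\epsilon R^{1/2}(\omega)A_0^{-1}(\omega)V^{-1/2}(\omega)$. For fixed $\vartheta\in(0,1/2)$, regular variation gives, as $\epsilon\to0$,
$$\sup_{|\omega|\le(1-\vartheta)\omega_\epsilon}\eta(\omega)\to0,\qquad \epsilon^2\!\int_{(1-\vartheta)\omega_\epsilon}^{(1+\vartheta)\omega_\epsilon}\!A_0^{-2}R\le C\vartheta\,\Psi_\epsilon(A_0),\qquad\int_{(1+\vartheta)\omega_\epsilon}^\infty\! V=o(\epsilon^2).\tag{10}$$
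In operator formulas, functions of $\omega$ act as Fourier multipliers and functions of $t$ act by multiplication.

*Known kernel.* Condition H4 of [8] fails when $p<q$, so we prove this bound as well. Let $A=A_0$, $\mathcal F\psi\in C_0^\infty$ and $\mathcal Fy(u)=\mathcal F\psi(u-\omega)/A_0(u)$. By (8) and (9), $y=h_1V^{1/2}y_1$ and $A_0y=hR^{1/2}y_2$, where, as $\omega\to\infty$,
$$\|y_1\|^2\le\frac{C}{A_0^2(\omega)V(\omega)},\qquad\|y_2\|^2=\frac{\|\psi/h\|^2+o(1)}{R(\omega)} .$$
Let $e_\omega(t)=e^{2\pi i\omega t}$. A linear estimator $\int fY$ of $X(\omega)$ has mean square error
$$\|V^{1/2}h_1(e_\omega-A_0f)\|^2+\epsilon^2\|R^{1/2}hf\|^2 .$$
We also have $A_0^{-1}(\omega)\int\psi=\int(e_\omega-A_0f)y+\int fA_0y$. By the Cauchy–Schwarz inequality, the error is therefore at least
$$\frac{\epsilon^2R(\omega)}{A_0^2(\omega)}\cdot\frac{|\int\psi|^2}{\|\psi/h\|^2+o(1)+C\eta^2(\omega)} .$$
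The Bayes estimator is a limit of linear ones, so it obeys the same bound. Integrate over $|\omega|\le(1-\vartheta)\omega_\epsilon$, using (10) and the divergence of $\int A_0^{-2}R$. Then let $\vartheta\to0$ and $\psi/h\to h$ in $L_2$. We obtain
$$\mathcal R_\epsilon\ge\bar{\mathcal R}_\epsilon\ge\Psi_\epsilon(A_0)(1+o(1)).$$
This covers (i), and (ii) for $\kappa=2$.

*Unknown kernel.* Let $q-p>1/4$, $s\le\nu=q-1/2$ and $\epsilon\le1$. We use Assouad's hypercube argument. Put
$$T=\epsilon^{-1/(q-p)},\qquad m=\lceil T^{1/(2q)}\rceil,\qquad\lambda=c_1m^{-\nu}.$$
Take $\phi\in C_0^\infty(0,1)$ with $0\le\phi\le1$ and $\phi=1$ on $[1/3,2/3]$. For $\theta\in\{0,1\}^m$ let
$$g_\theta=1+\lambda\sum_{i=1}^m\theta_i\phi_i,\qquad\phi_i(\omega)=\phi\big(m(|\omega|-1)-i+1\big).$$
If $c_1$ is small, then $A_\theta=A_0g_\theta\in\mathcal A_s$.

**Lemma 2.3.** *If $c_1$ is small and $\theta,\theta'$ differ in one coordinate, the total variation distance between the corresponding laws of $Y$ is at most $1/2$.*

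*Proof.* Let $\theta_i=0$, $\theta_i'=1$ and $g=g_\theta$, so that $g_{\theta'}=g(1+\lambda\phi_i)$. After applying $g^{-1}$, we have to compare
$$A_0x+\epsilon g^{-1}h\zeta\qquad\text{and}\qquad(1+\lambda\phi_i)A_0x+\epsilon g^{-1}h\zeta .$$
With $B=A_0h_1V^{1/2}$, the Cameron–Martin space $\mathcal H$ of the first process has the norm
$$\|y\|^2_{\mathcal H}=\inf\{\|y_1\|^2+\|y_2\|^2:\ y=By_1+\epsilon g^{-1}hR^{1/2}y_2\}.$$

Centered Gaussian laws with positive definite covariance matrices $\Sigma,\Sigma'$ are at total variation distance at most $\frac32\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{HS}$ [5]. Pass to the limit over finite sets of linear functionals. Our distance is then at most $3/2$ times the norm of the difference of the covariances in $\mathcal H\otimes\mathcal H$.

Let $\chi_0$ be the indicator of $|t|<T$, and let $\chi_j$, $j\ge1$, be the indicator of $2^{j-1}T\le|t|<2^jT$. Put $B_j=B\chi_j$. Since $BB^*=\sum B_jB_j^*$, the norm in question is at most
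$$\sum_{j\ge0}\lambda\|\phi_iB_j\|_{HS}\big(2\|B_j\|+\lambda\|\phi_iB_j\|\big),\tag{11}$$
where all operators act from $L_2$ to $\mathcal H$.

We use two bounds for the norm of $\mathcal H$. Taking $y_2=0$ and applying (8), we get
$$\|y\|_{\mathcal H}\le C\|y\|_q\qquad\text{if }\operatorname{supp}\mathcal Fy\subset[-2,2].\tag{12}$$
Taking $y_1=0$, we get, for a fixed integer $l_0$,
$$\|y\|_{\mathcal H}\le C\epsilon^{-1}\sum_{l\le l_0}\|(m+|t|)^py^{(l)}\|.\tag{13}$$
Indeed, $R^{-1/2}$ grows at most polynomially, and all derivatives of $1/h$ are $O(\langle t\rangle^p)$. Moreover, a multiplier whose $l$th derivative is $O(m^l)$ for every $l$ is bounded in the norm $\|(m+|t|)^py\|$, uniformly in $m$. This follows from Leibniz's rule for integer $p$ and by interpolation for other $p$. It applies to $g$ and to $\phi_i$.

The function $V^{1/2}$ is Schwartz, and $A_0$ has bounded derivatives. Hence $\|(B_jf)^{(l)}\|_b\le C\|\chi_jf\|_{b-q}$ for $b=0,p$. Since $m\le2T$, the definition of $\mathcal H$ and (13) give
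$$\|B_0\|\le1,\qquad\|B_j\|+\|\phi_iB_j\|\le C2^{-j(q-p)},\quad j\ge1 .$$

For every $D$, the integral kernel $k(t,u)$ of $\phi_iB$ satisfies
$$|\partial_t^lk(t,u)|\le C\langle u\rangle^{-q}m^{-1}\langle(t-u)/m\rangle^{-D}.$$
Thus $\|(m+|t|)^b\partial_t^lk(\cdot,u)\|^2\le Cm^{-1}\langle u\rangle^{-2q}(m+|u|)^{2b}$. Integrate in $u$, using (12) for $j=0$ and (13) for $j\ge1$. We get
$$\|\phi_iB_0\|_{HS}^2\le C(m^{2q-1}+T/m)\le Cm^{2\nu},\qquad\|\phi_iB_j\|_{HS}^2\le C2^{j(1-2(q-p))}m^{2\nu}.$$
So (11) is at most $Cc_1\sum_{j\ge0}2^{j(1/2-2(q-p))}$. The series converges because $q-p>1/4$. ∎

Let $X^*$ be the transform of a blind estimator. Let $I_i\subset[1,2]$ be an interval of length $1/(3m)$ on which $\phi_i=1$, and put $L_i(\theta)=\int_{I_i}|X^*-Z/A_\theta|^2$. If $\theta,\theta'$ differ only in coordinate $i$, then
$$L_i(\theta)+L_i(\theta')\ge c\lambda^2\int_{I_i}|Z|^2 .$$
The variance of $\operatorname{Re}Z$ is bounded below on $[1,2]$. Apply Markov's inequality to the measure of $\{\omega\in I_i:|Z|^2\le2c'\}$. For small $c'$ it gives $P_\theta(\int_{I_i}|Z|^2<c'|I_i|)\le1/4$.

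Together with Lemma 2.3, this yields $E_\theta L_i(\theta)+E_{\theta'}L_i(\theta')\ge c\lambda^2/m$. Sum over $i$ and average over $\theta$. Since $Z/A_\theta-X=\epsilon N/A_\theta$, we obtain
$$\mathcal R_\epsilon\ge c\lambda^2-C\epsilon^2\ge c\epsilon^\kappa-C\epsilon^2 .$$
This is the lower bound in (ii) for $\kappa<2$. ∎

### 2.3. Auxiliary lemmas

The remaining proofs measure the small-scale fluctuations of $Z$ in the direction orthogonal to $X$. We use differences of high order, as in [11]. Their coefficients are chosen from the data so as to cancel the fluctuations of $A$. This step is related to the cross-relation method of multichannel identification [16].

Fix $\omega_0\ge0$, and put $I=[\omega_0,\omega_0+1]$ and $\bar I=I\cup(-I)$. Divide $X$ by $V^{1/2}(\omega_0)$ and $N$ by $R^{1/2}(\omega_0)$. After $Z$ and $A$ are rescaled by known constants, the model on $I$ is
$$Z=AX+\eta N$$
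with a known number $\eta$. The covariance function
$$K(\omega,\omega')=EX(\omega)\overline{X(\omega')}=V^{-1}(\omega_0)\int H_1(\omega-u)H_1(\omega'-u)V(u)\,du$$
is real, because $h_1$ is even. In this section we assume V0, V1 and H. The constants may depend on $\omega_0$, but under V2 they do not.

**Lemma 2.4.** *For $\omega_j\in\bar I$ and $f(t)=\sum y_je^{2\pi i\omega_jt}$,*
$$E\Big|\sum y_jX(\omega_j)\Big|^2\asymp\|f\|_{-q}^2 .\tag{14}$$
*For distinct $\omega,\omega'\in\bar I$ and every $k$,*
$$|\partial_\omega^kK(\omega,\omega')|\le C_k\min(1,|\omega-\omega'|)^{-k-1}.\tag{15}$$
*The same holds for $N$, with $p$ in place of $q$.*

*Proof.* Put $\Phi(u)=\sum y_jH_1(\omega_j-u)$. Then $\|\Phi\|=\|fh_1\|\asymp\|f\|_{-q}$, and the left side of (14) equals $\int|\Phi|^2V/V(\omega_0)$.

Let $\chi$ be a smooth cutoff equal to one on $\bar I$ and supported within distance one of it. Suppose that $\varrho=\operatorname{dist}(u,\bar I)\ge2$. By (7), all derivatives of $\chi H_1(\cdot-u)$ are $O(e^{-c_0\varrho})$. Its inverse transform $\psi_u$ thus satisfies $\|\psi_u\|_q\le Ce^{-c_0\varrho}$, and
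$$|\Phi(u)|=\Big|\int f\psi_u\Big|\le Ce^{-c_0\varrho}\|\Phi\| .$$
Since $V(u)\le CV(\omega_0)e^{c_0\varrho}$, the upper bound in (14) follows. Also, half of the integral $\|\Phi\|^2$ comes from a fixed neighbourhood of $\bar I$, where $V\ge cV(\omega_0)$. This gives the lower bound.

For (15), let $r=\min(1,|\omega-\omega'|)$. Split the integral defining $K$ by a smooth cutoff that equals one within $r/4$ of $\omega$ and vanishes beyond $r/2$. Keep the cutoff fixed while differentiating. In the outer part, differentiate $H_1(\omega-u)$. The inner part is a convolution of $H_1$ with a smooth function, and there we differentiate the smooth function. In both parts, (7) and the Cauchy–Schwarz inequality give (15). ∎

Put $\nu=q-1/2$ and $\nu_0=\min(\nu,1)$. By (14) and Kolmogorov's criterion, applied to mean square derivatives, the Hölder norm of $X$ on $I$ of any order below $\nu$ has bounded moments of all orders. The same is true for $N$ and orders below $p-1/2$.

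Fix $\delta\in(0,1)$ and an integer $k>\max(p,q)$. For small $\Delta$ put $L=\Delta^{1-\delta}$ and $\omega_b=\omega_0+bL$. *Block* $b\ge1$ consists of the points $\omega_b+j\Delta$, $0\le j\le2k^2$. We use only blocks contained in $I$. Functions on a block are treated as vectors: $yy'$ is the coordinatewise product, $y\cdot y'=\sum y_jy'_j$, and $|y|$ is the Euclidean norm.

Let $\Pi$ be the orthogonal projection onto the polynomials in $j$ of degree less than $k$. On block $b$ put
$$P=\Pi X,\qquad G=X-P,\qquad Q=\Pi N,\qquad F=N-Q,\qquad\Theta=AG+\eta F .$$
For real $y$ define the known quadratic forms $\sigma_b^2(y)=\frac12E|y\cdot G|^2$ and $\bar\sigma_b^2(y)=\frac12E|y\cdot F|^2$. Then
$$\sigma_b^2(y)\asymp\Delta^{2q-1}|y-\Pi y|^2,\qquad\bar\sigma_b^2(y)\asymp\Delta^{2p-1}|y-\Pi y|^2 .\tag{16}$$
To see this, assume $\Pi y=0$ and use (14). The upper bounds follow from $|f(t)|\le C|y|\min(1,|\Delta t|^k)$. The lower bounds follow from Ingham's inequality [10], which states that $\int_{|t|\le1/\Delta}|f|^2\ge c\Delta^{-1}\sum|y_j|^2$ for $\Delta$-separated frequencies.

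Let $\mathcal B_b$ be the $\sigma$-field generated by $X,N$ on blocks $1,\dots,b$. Let $\varphi_b$ be a $\mathcal B_{b-1}$-measurable angle. For a complex quantity $W$ write
$$e^{-i\varphi_b}W=W^\parallel+iW^\perp .$$
Let $\mathcal G_b$ be generated by $\mathcal B_{b-1}$ and the vectors $X^\parallel,N^\parallel$ on block $b$.

**Lemma 2.5.** *Let $D>0$, let $k$ be large enough in terms of $D,\delta,p,q$, and let $\Delta$ be small. There are centered Gaussian $\mathcal B_b$-measurable vectors $\tilde G,\tilde F$ with covariance forms $\sigma_b^2,\bar\sigma_b^2$ such that $\tilde G$, $\tilde F$, $\mathcal G_b$ are independent and*
$$|G^\perp-\tilde G|+|F^\perp-\tilde F|\le C\Delta^D\sup_I(|X|+|N|).$$

*Proof.* First let $\varphi_b$ be deterministic. Let the vector $W$ consist of the real and imaginary parts of $X$ on the earlier blocks, and of $X^\parallel$ on block $b$. It has $O(\Delta^{-1})$ coordinates. By (14) and Ingham's inequality, its covariance matrix is at least $c\Delta^{2q-1}$ times the identity.

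Each coordinate of $G$ is a linear functional of $X$ that vanishes on polynomials of degree below $k$. By Taylor's formula and (15),
$$E\,G\,\overline{X(\omega')}=O(\Delta^kL^{-k-1})=O(\Delta^{k\delta-1})$$
if $\omega'$ belongs to an earlier block, or if $-\omega'$ belongs to any block. For $\omega'$ in block $b$ this expectation is real, so it does not contribute to $EG^\perp X^\parallel(\omega')$.

Since $X(-\omega')=\overline{X(\omega')}$, all covariances between $G^\perp$ and $W$ are $O(\Delta^{k\delta-1})$. The covariance form of $G^\perp$ differs from $\sigma_b^2$ by a quantity of the same order. Hence the regression matrix of $G^\perp$ on $W$ is $O(\Delta^{k\delta-C})$, with $C$ independent of $k$. So is the difference between the conditional covariance matrix $\Sigma'$ of $G^\perp$ and the matrix $\Sigma$ of $\sigma_b^2$.

On the range of $1-\Pi$ put
$$\tilde G=\Sigma^{1/2}\Sigma'^{-1/2}\big(G^\perp-E[G^\perp\mid W]\big).$$
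By (16), this vector has the required properties for large $k$. The vector $\tilde F$ is built in the same way from the independent process $N$.

All the bounds are uniform in the angle. A random $\varphi_b$ is constant given $\mathcal B_{b-1}$, so it may be substituted into these formulas. ∎

A block has $2k^2+1$ points. We can therefore choose a real unit vector $d=d_b$, as a Borel function of $Z^\parallel$, such that both $d$ and $dZ^\parallel$ are orthogonal to all polynomials of degree less than $k^2$.

**Lemma 2.6.** *Suppose that $|P^\parallel/r-1|\le\theta\le1/2$ at all points of the block, for some real $r\ne0$. Put $\tau=P^\perp/P^\parallel$. Then*
$$\big|d\cdot Z^\perp-d\cdot(\Theta^\perp-\tau\Theta^\parallel)\big|\le C\theta^{k-1}|\tau|\,(|Z|+\eta|Q|).$$

*Proof.* We have $Z=AP+\eta Q+\Theta$, and $A$ is real. Eliminating $AP$ gives
$$Z^\perp=\tau(Z^\parallel-\eta Q^\parallel)+\eta Q^\perp+\Theta^\perp-\tau\Theta^\parallel .$$
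Put $w=1-P^\parallel/r$. Then $\tau=\tau_0+\tau w^{k-1}$, where $\tau_0=r^{-1}P^\perp\sum_{l<k-1}w^l$. The polynomials $\tau_0$, $\tau_0Q^\parallel$ and $Q^\perp$ have degrees below $k^2$. Hence $d$ is orthogonal to $\tau_0Z^\parallel$, $\tau_0Q^\parallel$ and $Q^\perp$, and the claim follows. ∎

Define
$$u_b=d\cdot(A\tilde G+\eta\tilde F),\qquad v_b=d\cdot\Theta^\parallel .$$
Both $d$ and $v_b$ are $\mathcal G_b$-measurable. Given $\mathcal G_b$, the variable $u_b$ is centered Gaussian, and
$$E[u_b^2\mid\mathcal G_b]=\sigma_b^2(dA)+\eta^2\bar\sigma_b^2(d).\tag{17}$$

### 2.4. Proof of Theorem 1.2

Fix a rational $\omega_0>0$ and a rational angle $\varphi$. Take $\varphi_b=\varphi$, $\delta=1/2$, $\Delta=2^{-l}$, $n=\lfloor\Delta^{-1/4}\rfloor$ and a large $k$. As $l\to\infty$, the first $n$ blocks shrink to $\omega_0$. Consider the blind statistic
$$S_l(\varphi)=\frac1n\sum_{b\le n}\frac{(d\cdot Z^\perp)^2-\eta^2\bar\sigma_b^2(d)}{\sigma_b^2(d)} .$$

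Almost surely $X^\parallel(\omega_0)\ne0$. By Hölder continuity, Lemma 2.6 applies for large $l$ with $r=X^\parallel(\omega_b)$ and $\theta=O(\Delta^{\nu_0/2})$. Moreover, $\tau$ tends uniformly to $\tau_\varphi=X^\perp(\omega_0)/X^\parallel(\omega_0)$. With Lemma 2.5 we get, almost surely and uniformly in $b\le n$,
$$d\cdot Z^\perp=u_b-\tau_\varphi v_b+o(1)\,(\Delta^\nu+|G|+|F|).\tag{18}$$

Since $p\ge q$, (16) shows that $\sigma_b^2(d)\asymp\Delta^{2\nu}$ and that $\Delta^{-\nu}(|G|+|F|)$ has bounded moments. The sequences
$$\frac{u_b^2-E[u_b^2\mid\mathcal G_b]}{\sigma_b^2(d)},\qquad\frac{u_bv_b}{\sigma_b^2(d)}$$
are therefore martingale differences with bounded variances. Their averages tend to zero almost surely, by Chebyshev's inequality and the Borel–Cantelli lemma. The same argument, with Lemma 2.5 applied to the angles $0$ and $\pi/2$, gives
$$\limsup_l\ n^{-1}\Delta^{-2\nu}\sum_{b\le n}(|G|^2+|F|^2)\le C\quad\text{a.s.}$$

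By continuity of $A$, $\sigma_b^2(dA)/\sigma_b^2(d)\to A^2(\omega_0)$ uniformly in $b$. Now (17) and (18) yield
$$S_l(\varphi)=A^2(\omega_0)+\tau_\varphi^2\,\frac1n\sum_{b\le n}\frac{v_b^2}{\sigma_b^2(d)}+o(1).$$
The average on the right is nonnegative, and its upper limit is bounded uniformly in $\varphi$. Also $\tau_\varphi\to0$ as $\varphi\to\arg X(\omega_0)$. Hence
$$A^2(\omega_0)=\inf_{\varphi\in\mathbb Q}\ \limsup_{l\to\infty}S_l(\varphi)\quad\text{a.s.}$$
These values, for all rational $\omega_0>0$, determine $A$ and define $A^*$.

The regression of $x$ on the values of $Z$ at the first $n$ positive rationals is a Borel function of $(A,Z)$. By martingale convergence, it tends to $E_A[x\mid Y]$ almost surely in $L_2(\mathbb R)$. Substituting $A^*$ for $A$ proves the last assertion. ∎

### 2.5. Proof of Theorem 1.3. Upper bound

We first work on one interval $I$, in the normalization of Section 2.3, with $A$ divided by $A_0(\omega_0)$. Then $\eta=\eta(\omega_0)$. By V2, $A\asymp1$ on $I$ and its Hölder constant of order $s$ is bounded, uniformly in $\omega_0$ and over $\mathcal A_s$. We approximate the known-kernel estimator
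$$\tilde X=Z/A=X+\eta N/A .$$

**Lemma 2.7.** *Let $p<q$, $s_0=\min(s,p-1/2)$ and*
$$0<\kappa'<\min\Big(\kappa,\ \frac83,\ 2+\frac{s_0}{q(q-p)}\Big).$$
*There are $\eta_0,C>0$, independent of $\omega_0$ and $A$, such that for $\eta\le\eta_0$ a blind statistic $X^*$ satisfies*
$$E\int_I|X^*-\tilde X|^2d\omega\le C\eta^{\kappa'}.$$

*Proof.* Take $\Delta=\eta^{1/(q-p)}$, so that $\eta\Delta^{p-1/2}=\Delta^\nu$. We choose $\delta$ small, then $k$ large, and then $\eta_0$ small.

Let $\mathcal E$ be the event that the Hölder norms of $X$ and $N$ on $I$, of orders $\nu-\delta$ and $p-1/2-\delta$, are at most $\Delta^{-\delta}$. Its complement has probability $O(\Delta^D)$ for every $D$. We write $y\preceq y'$ if $|y|\le C\Delta^{-C_1\delta}y'$ on $\mathcal E$, where $C_1$ depends only on $p,q$.

*Step 1. The statistic of one block.* For $b\ge2$ take $\varphi_b=\arg Z(\omega_{b-1})$, and put
$$z_b=|Z(\omega_{b-1})|,\qquad A_b=A(\omega_{b-1}),\qquad r_b=z_b/A_b=|\tilde X(\omega_{b-1})| .$$
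Fix $M$ such that $1/A\le M$ and $A(\omega)/A(\omega')\ge2/M$ on $I$ for the whole class. Call block $b$ *good* if
$$z_b\ge z_*:=\Delta^{\nu_0/2}+\eta^{2/3}\qquad\text{and}\qquad Z^\parallel\ge z_b/M\text{ on the block}.$$
This event belongs to $\mathcal G_b$. For good blocks put
$$S_b=\frac{(d\cdot Z^\perp)^2-\eta^2\bar\sigma_b^2(d)}{\sigma_b^2(dZ^\parallel/z_b)},\qquad\mu_b=\frac{u_b^2-E[u_b^2\mid\mathcal G_b]-2\tau_bu_bv_b}{\sigma_b^2(dZ^\parallel/z_b)} .$$
Here $\tau_b$ is the ratio $X^\perp(\omega_{b-1})/X^\parallel(\omega_{b-1})$ truncated to $[-1,1]$. For the other blocks put $S_b=1$ and $\mu_b=0$.

The statistic $S_b$ is blind. Since $\Pi(dZ^\parallel)=0$, the denominators are at least $c\Delta^{2\nu}$ by (16). So the $\mu_b$ are martingale differences with bounded moments of all orders.

Put $w_b=S_b-\mu_b$ and $e=\Delta^{\nu_0}+\eta\Delta^{s_0}$. We claim that on $\mathcal E$
$$c\le w_b\le C,\qquad r_b^2(w_b-A_b^2)\preceq e+\eta^{4/3}.\tag{19}$$
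If $z_b<z_*$, this is immediate. Let $z_b\ge z_*$. Then $(\Delta^{\nu_0}+\eta)/z_b\le2\Delta^{c_2}$, where $c_2=\min(\nu_0/2,(q-p)/3)$. On the block we have
$$P-X(\omega_{b-1})\preceq\Delta^{\nu_0},\qquad\tilde X-\tilde X(\omega_{b-1})\preceq e,\qquad|G|+\eta|F|\preceq\Delta^\nu .$$
Since $e^{-i\varphi_b}\tilde X(\omega_{b-1})=r_b$, the second bound gives
$$Z^\parallel/z_b-A/A_b\preceq e/z_b .\tag{20}$$
In particular, the block is good.

Next, $e^{-i\varphi_b}X(\omega_{b-1})-r_b\preceq\eta$. So Lemma 2.6 applies with $r=r_b$ and $\theta=\Delta^{c_2/2}$, and we have $\tau_b\preceq\eta/z_b$ and $\tau-\tau_b\preceq\Delta^{\nu_0}/z_b$. For large $k$, Lemmas 2.5 and 2.6 now give
$$d\cdot Z^\perp-(u_b-\tau_bv_b)\preceq\Delta^{\nu+\nu_0}/z_b,\qquad|u_b|+|v_b|\preceq\Delta^\nu .$$
Squaring and using (17), we obtain
$$w_b-\frac{\sigma_b^2(dA)}{\sigma_b^2(dZ^\parallel/z_b)}\preceq\frac{\Delta^{\nu_0}}{z_b}+\frac{\eta^2}{z_b^2}.$$
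By (16) and (20), it follows that $w_b-A_b^2\preceq e/z_b+\eta^2/z_b^2$. The right side is $O(\Delta^{c_2})$, and $r_b\asymp z_b\preceq1$. This proves (19).

*Step 2. Smoothing.* We cannot smooth $S_b$ directly, because $A$ may be rough. We fit the smoother function $|\tilde X|^2$ instead.

Divide $I$ into equal intervals $J$ of length $\ell\asymp\Delta^{1/(2q)}$. Each contains $n\asymp\ell/L$ of the points $\omega_{b-1}$. Map $J$ affinely onto $[0,1]$, and let $y_b$ be the image of $\omega_{b-1}$. Define a polynomial $\mathcal P$ of degree at most $2\nu$ by the linear system
$$\frac1n\sum_{\omega_{b-1}\in J}\big(\mathcal P(y_b)S_b-z_b^2\big)y_b^j=0,\qquad0\le j\le2\nu .\tag{21}$$
If the system is singular, put $\mathcal P=0$.

Add to $\mathcal E$ the requirement that $|n^{-1}\sum\mu_by_b^j|\le\Delta^{-\delta}n^{-1/2}$ for all $J$ and all $j\le4\nu$. By Burkholder's inequality, the complement of $\mathcal E$ still has probability $O(\Delta^D)$ for every $D$. On $\mathcal E$ the matrix of (21) equals $n^{-1}\sum w_by_b^{j+j'}+o(1)$. The $y_b$ are equally spaced, so by (19) its inverse is bounded.

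Put $\varrho=\eta^{\kappa/2}+\eta\ell^{s_0}+\eta^{4/3}$. Then $\ell^\nu\asymp\eta^{\kappa/2}$, $n^{-1/2}\preceq\varrho$ and $e\le C\varrho$. On $J$, approximate $X$ by its Taylor polynomial and $\eta N/A$ by a constant. This gives a real polynomial $\mathcal P_0$ of degree at most $2\nu$ with $\mathcal P_0\preceq1$ and $\mathcal P_0-|\tilde X|^2\preceq\varrho$ on $J$. We have
$$\mathcal P_0(y_b)S_b-z_b^2=\mathcal P_0(y_b)\mu_b+(\mathcal P_0(y_b)-r_b^2)w_b+r_b^2(w_b-A_b^2).$$
Hence $\mathcal P_0$ satisfies (21) up to an error $\preceq\varrho$. Therefore, on $\mathcal E$,
$$\sup_J\big|\mathcal P-|\tilde X|^2\big|\le\varrho_1:=C\Delta^{-C_1\delta}\varrho .$$

*Step 3. The estimator.* Put
$$X^*=\min\big(\mathcal P_+^{1/2},\,M|Z|\big)\,Z/|Z| .$$
The functions $X^*$ and $\tilde X$ have the same phase. So on $\mathcal E$
$$|X^*-\tilde X|^2\le\min(\varrho_1,\varrho_1^2|\tilde X|^{-2}).$$

The real and imaginary parts of $X(\omega)$ are independent. By (14), their variances are at least $c$ and $c\min(1,\omega^2)$. The planar density of $\tilde X(\omega)$ is thus at most $C/\min(1,\omega)$, and
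$$E\min(\varrho_1,\varrho_1^2|\tilde X(\omega)|^{-2})\le\min\Big(\varrho_1,\ \frac{C\varrho_1^2|\ln\varrho_1|}{\min(1,\omega)}\Big).$$
The integral of this bound over $I$ is at most $C\varrho_1^2\ln^2\varrho_1$, which is $O(\eta^{\kappa'})$ for small $\delta$. Outside $\mathcal E$ we use $|X^*-\tilde X|\le M|Z|$ and the Cauchy–Schwarz inequality. ∎

We return to the original scale. On each interval $[l,l+1]$, $l=0,1,\dots$, with $\eta(l)\le\eta_0$, use the estimator of Lemma 2.7. On the other intervals put $X^*=0$, and extend $X^*$ to negative frequencies by conjugation. If the kernel is known, use $Z/A$ in place of the estimator of Lemma 2.7, with $\eta_0=1$. By Theorem 1.2 this choice is also available to a blind estimator when $p\ge q$.

By (14), $E|X|^2\asymp V$ and $E|N|^2\asymp R$. By (7), (9) and dominated convergence,
$$E|N(\omega)|^2=(H^2*R)(\omega)=\|h\|^2R(\omega)(1+o(1)),\qquad\omega\to\infty .\tag{22}$$

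Let $\kappa\le2$ and $0<\kappa'<\kappa$. Then
$$\rho_\epsilon(x^*,A)\le C\sum_lV(l)\min(1,\eta(l))^{\kappa'}\le C\epsilon^{\kappa'}\sum_lV(l)^{1-\kappa'/2}\Big(\frac{R(l)}{A_0^2(l)}\Big)^{\kappa'/2}.$$
The last series converges, because $V$ decreases faster than any power. This completes the proof of (ii).

Now let $\kappa>2$ and $s>0$. If $p<q$, Lemma 2.7 holds with some $\kappa'>2$. On an interval with $\eta(l)\le\eta_0$ we get
$$E\int_l^{l+1}|X^*-Z/A|^2d\omega\le C\eta(l)^{\kappa'-2}\,\epsilon^2A_0^{-2}(l)R(l).$$
If $p\ge q$, the left side is zero. By (10), the sum of these terms over $l\le(1-\vartheta)\omega_\epsilon$ is $o(\Psi_\epsilon(A_0))$. By (10) and (22), the risk of $Z/A$ on these intervals and their reflections is $\Psi_\epsilon(A)(1+o(1)+O(\vartheta))$.

Every remaining interval contributes at most $C\min(V(l),\epsilon^2A_0^{-2}(l)R(l))$. By (10), the sum of these contributions is at most $(C\vartheta+o(1))\Psi_\epsilon(A_0)$.

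All the bounds are uniform over $\mathcal A_s$, and $\Psi_\epsilon(A_0)/4\le\Psi_\epsilon(A)\le\Psi_\epsilon(A_0)$. Letting $\vartheta\to0$ proves (i). For a known kernel the same computation holds for all $p,q,s$ and gives the upper bound for $\bar{\mathcal R}_\epsilon$. ∎
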